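\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Which Prices Survive Noise?\\ Splitting and Merging in Open Frontier Challenges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An open frontier challenge pays anyone who improves a public best score. With exact scores,
Zanolini and Le show that pay fixed by a step's end points resists splitting and merging exactly
when it is the rise of a price curve, and every non-decreasing curve will do. Which curves are left
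when scores are noisy? We allow $m$ normal runs a side, let the submitter choose its noise in an
open interval, however narrow, and let it lose at most a fee. We prove that a rule resists
splitting, merging and luck exactly when it pays, on average, the true rise of a price curve. The
possible curves are exactly the non-decreasing polynomials of degree below $m$, whatever the
positive fee. For a linear price we give an explicit rule. Among rules that read paired differences
and share its price, fee and margin, it is the one most likely to accept, at every gain and every
noise level at once. It needs only three runs a side. As the fee shrinks it needs, to first order,
no more runs than a paired rule needs to resist luck alone at every noise level. The guarantees hold
in expectation and do not cap the total paid.
\end{abstract}

\section{Introduction}\label{sec:intro}

In an open frontier challenge a sponsor publishes a problem and a scorer, and anybody may try to
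beat the current best under any name. Zanolini and Le~\cite{zl} ask how to pay for that. With exact
scores, and pay that depends only on a step's end points, their answer is complete. To resist both
cutting a step in two and joining two steps, a rule must pay $\Phi(y)-\Phi(x)$ for a step from $x$
to $y$. The \emph{price curve} $\Phi$ is the sponsor's to choose.

For noisy scores they propose one rule: pay on fresh runs, and charge a fee that covers what luck
earns. Under a bound on the noise this stops luck-fishing, and a higher fee stops splitting into
equally noisy pieces. Merging is left out. Yet as soon as an unchanged candidate loses money on
average, two small gains earn more together than apart, and solvers are paid to hold results back.
We ask for the noisy counterpart of the exact characterisation. Which rules resist all three moves,
and which prices can they pay?

At least one such rule exists, and it is short. Fix a price $\lambda$ per unit of score, a margin
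$\delta\ge0$ and any fee $\gamma>0$. Run the candidate and the current best three times each. Let
$D$ be the mean of the three differences and $V$ their mean squared deviation from $D$.
\begin{quote}
If $D\ge\delta+\lambda V/(2\gamma)$, accept, return the fee and pay $\lambda D$. If $D\le\delta$,
reject and return the fee. In between, reject and keep the fee.
\end{quote}
Let $D$ have mean $\mu$ and variance $s^2$. Under normal noise $V$ is independent of $D$ and
exponential with mean $2s^2$. So a measured gain $D>\delta$ is accepted with probability
$a(D)=1-e^{-\gamma(D-\delta)/(\lambda s^2)}$, and on average it forfeits
$\gamma(1-a(D))=\lambda s^2a'(D)$. Stein's identity~\cite{stein81} says that
$\E[(D-\mu)a(D)]=s^2\,\E[a'(D)]$. The forfeited fees therefore cancel the winner's curse exactly.
The expected net pay is $\lambda\mu$ times the probability of acceptance, for every $\mu$ and
every $s$.

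One might expect a similar correction for every price curve. For a logarithmic, exponential or
capped curve there is none, with any fixed number of runs and any fee.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{2pt}
\item \textbf{Which rules resist} (Section~\ref{sec:curves}). A rule resists splitting, merging and
  luck if and only if it pays the true rise of a non-decreasing curve on average
  (Theorem~\ref{thm:curves}(a)). Honest work then bears no net fee, extra noise earns nothing, and
  neither does lowering the frontier in order to restore it (Proposition~\ref{prop:campaign}).
\item \textbf{Which curves are possible} (Sections~\ref{sec:which} and~\ref{sec:curves}). With $m$
  runs a side, exactly the polynomials of degree at most $m-1$ (Theorem~\ref{thm:curves}(b)). A
  larger fee adds no curve, and neither does a bound on the noise.
\item \textbf{The best rule for a linear price} (Section~\ref{sec:linear}). Among paired rules with
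  a given fee and margin, one is most likely to accept for all gains and noise levels together
  (Theorem~\ref{thm:best}). For three runs it is the rule above. The fee it needs falls with the
  number of runs at the best possible exponential rate (Proposition~\ref{prop:rate}).
\end{itemize}
We assume honest verifiers, risk-neutral operators and a number of runs bounded in advance. As
in~\cite{zl}, we compare payoffs and do not solve for an equilibrium.

\section{The model}\label{sec:model}

\subsection{Candidates, runs and rules}

An \emph{operator} submits a candidate, and verifiers compare it with the current best. An accepted
candidate becomes the current best. A candidate has a \emph{type} $\theta=(x,\sigma)$: its true
score $x$ and the standard deviation $\sigma$ of one run.

\begin{assumption}[Noise]\label{ass:noise}
Runs are independent and honestly reported. A run of type $(x,\sigma)$ has law $N(x,\sigma^2)$. The
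possible types are $\Theta=I\times J$, for non-empty open intervals $I\subseteq\R$ and
$J\subseteq(0,\infty)$.
\end{assumption}

\noindent The operator writes the candidate, so it has some control over the noise. The noise bound
of~\cite{zl} corresponds to $J=(0,\bar\sigma)$, and no bound to $J=(0,\infty)$.

\begin{definition}[Noisy endpoint rule]\label{def:rule}
A \emph{rule with $m$ runs and fee $\gamma>0$} sees $m$ fresh runs $X\in\R^m$ of the current best
and $m$ fresh runs $Y\in\R^m$ of the candidate. Using these and its own coins, it accepts or
rejects, and makes a net payment of at least $-\gamma$. Let $\alpha(X,Y)\in[0,1]$ be the probability
of acceptance and $p(X,Y)\ge-\gamma$ the mean net payment. For a current best $\theta=(x,\sigma)$
and a candidate $\theta'=(y,\tau)$, let
\[ A(\theta,\theta')=\E[\alpha],\qquad U(\theta,\theta')=\E[p],\qquad
   r(\theta,\theta')=U(\theta,\theta')/A(\theta,\theta'). \]
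We require that $U$ is finite on $\Theta^2$ and that $\alpha$ is not zero almost everywhere, so
$A>0$.
\end{definition}

\noindent The definition covers refunds, deposits, separate runs for acceptance and for pay, and
sequential tests that stop within $m$ runs. With free identities a rejected candidate can always be
sent again. By Wald's identity, $r$ is the expected total net pay from sending it until it is
accepted. It takes the place of the step reward in the exact theory.

\subsection{What a rule should resist}

\begin{definition}[Resistance]\label{def:resist}
A rule is \emph{split-proof} if $r(\theta_0,\theta_1)+r(\theta_1,\theta_2)\le r(\theta_0,\theta_2)$
for all types in $\Theta$ with scores $x_0<x_1<x_2$. It is \emph{merge-proof} if the reverse
inequality holds for the same types. It is \emph{luck-proof} if $U(\theta,\theta')\le0$ whenever
$y\le x$. It is \emph{resistant} if it has all three properties.
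\end{definition}

\begin{definition}[Unbiased rule]\label{def:unbiased}
A rule is \emph{unbiased for} $\Phi:I\to\R$ if
\begin{equation}\label{eq:unbiased}
U(\theta,\theta')=A(\theta,\theta')\,\big(\Phi(y)-\Phi(x)\big)\qquad\text{for all }
\theta,\theta'\in\Theta .
\end{equation}
It is \emph{unbiased at price $\lambda$} if this holds with $\Phi(x)=\lambda x$.
\end{definition}

\noindent The splitting experiment of~\cite{zl} tries each piece only once. Under that convention,
a rule that reads paired differences and resists both splitting and merging pays nothing on average
(Remark~\ref{rem:once}). This is a second reason to count resubmissions.

\section{Which price for which scorer}\label{sec:which}

Table~\ref{tab:which} lists the curves that have an unbiased rule.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Scorer & Price curves & Where \\
\hline
exact & every non-decreasing curve & \cite[Prop.~1]{zl} \\
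normal, one known noise level & include $1-e^{-x}$, with one run & Remark~\ref{rem:known} \\
normal, noise in an open interval & exactly the polynomials of degree $\le m-1$ & Theorem~\ref{thm:curves} \\
logistic or Student, any scale & only polynomials of degree $\le m$ & Remark~\ref{rem:shape} \\
\hline
\end{tabular}
\caption{The price curves that can be paid without bias, with $m$ runs a side and a finite fee.}
\label{tab:which}
\end{table}

\paragraph{A bounded curve can no longer hold the budget.} With exact scores and no target, a
sponsor limits its spending by choosing a bounded $\Phi$. A polynomial that is bounded on a
half-line is constant. So if $I$ is unbounded above, a resistant rule either pays nothing on average
or has unbounded step rewards $r$.

\paragraph{The scale of the noise restricts the price.} Zanolini and Le replay real records under a
linear curve, a logarithmic curve and the concave curve $1-x_0/x$. If runs are normal in the raw
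score, only the first can be paid by a resistant rule. If they are normal in its logarithm, only the
second can. The third is possible in neither case.

\section{Theory I: the price curve is a polynomial}\label{sec:curves}

\begin{theorem}[Characterisation]\label{thm:curves}
Fix $I$, $J$ and a fee $\gamma>0$.
\begin{enumerate}
\item[(a)] \textbf{Rules.} A rule is resistant if and only if it is unbiased for a non-decreasing
  $\Phi$.
\item[(b)] \textbf{Curves.} Let $m\ge1$. Some rule with $m$ runs and fee $\gamma$ is unbiased for
  $\Phi$ if and only if $\Phi$ is a polynomial of degree at most $m-1$.
\item[(c)] \textbf{Acceptance.} Let $\Phi$ be a polynomial that is non-decreasing on $I$, and let
  $\mathcal K\subset\Theta^2$ be a compact set of pairs with $y>x$. For all large $m$ there are
  rules with $m$ runs and fee $\gamma$, unbiased for $\Phi$, such that $A\to1$ uniformly on
  $\mathcal K$ as $m\to\infty$.
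\end{enumerate}
\end{theorem}

\noindent In words: a curve of degree $d$ needs $d+1$ runs a side, and money cannot replace them.

\medskip\noindent\emph{Proof sketch.} Splitting and merging constrain only real gains. But $U$ and
$A$ are analytic, so the constraint spreads to useless and harmful candidates, which gives (a).
Because pay is bounded below, it also spreads to every noise level outside $J$. Now let the noise
$\tau$ grow. Along a suitable sequence, each derivative in the true score costs a factor $1/\tau$,
so $|\Phi^{(j)}|\,A=O(\tau^{-j})$. Yet $A$ is at least of order $\tau^{-m}$, the chance that $m$
runs fall in a fixed region. Hence $\Phi^{(m+1)}=0$. A Fourier argument excludes degree $m$, and the
rest is by construction (Appendix~\ref{app:curves}).

\paragraph{Resisting three moves settles longer campaigns.} The proof of the next result is also in
Appendix~\ref{app:curves}.

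\begin{proposition}[Campaigns]\label{prop:campaign}
Let a rule be unbiased for $\Phi$. Let the number of submissions be bounded in advance, and let each
have a type in $\Theta$ chosen in any way from the history. Then every operator's expected net pay
equals the expected sum of $\Phi(y)-\Phi(x)$ over its accepted steps.
\end{proposition}

\noindent Under the fee rule of~\cite{zl}, honest work bears the fee, a candidate noisier than
planned can profit, and for some parameters so can lowering the frontier and then restoring it.
Proposition~\ref{prop:campaign} excludes all three, at every positive fee.

\section{Theory II: the best rule for a linear price}\label{sec:linear}

A rule is \emph{paired} if it reads only the differences $Z_i=Y_i-X_i$. These are independent
$N(\mu,\nu^2)$, with gain $\mu=y-x$ and $\nu^2=\sigma^2+\tau^2$. Let
\[ D=\frac1m\sum_iZ_i,\qquad V=\frac1m\sum_i(Z_i-D)^2 . \]
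The pair $(D,V)$ is sufficient. So we may replace $\alpha$ and $p$ by their conditional means given
$(D,V)$, and we write $A(\mu,\nu)$ and $U(\mu,\nu)$. A paired rule has \emph{margin} $\delta\ge0$ if
it never accepts when $D<\delta$. Fix $\lambda>0$.

\paragraph{The usual tests cannot be repriced.} A rule unbiased at price $\lambda$ satisfies
$U=\lambda\mu A$ for all $\mu\in\R$ and $\nu>0$ (Lemma~\ref{lem:extend}). Since $U\ge-\gamma$,
\begin{equation}\label{eq:harm}
A(\mu,\nu)\le\frac{\gamma}{\lambda|\mu|}\qquad\text{for }\mu<0 .
\end{equation}
Along $\mu=-\nu\to-\infty$, a fixed threshold on a mean accepts with a probability that does not
tend to zero, and so does a $t$-test. No payment makes either unbiased. The test itself has to
change.

\begin{definition}[The two-bar rule]\label{def:twobar}
Let $m\ge3$. For $D>\delta$, $V>0$ and $n\ge1$, let
\[ B_n(D,V)=\frac{(n-1)\,\gamma}{\lambda V}\int_\delta^D
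   \Big(1+\frac{D^2-t^2}{V}\Big)^{(n-3)/2}\,dt . \]
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $D\le\delta$, reject and return the fee. The net pay is $0$.
\item If $D>\delta$ and $B_m\ge1$, accept, return the fee and pay the measured gain. The net pay is
  $\lambda D$.
\item Otherwise keep the fee, and accept with probability $B_{m-2}$. The net pay is $-\gamma$.
\end{enumerate}
\end{definition}

\noindent The base of the power is at least $1$, so $0\le B_{m-2}\le B_m<1$ in case~3. For $m=3$ we
have $B_3=2\gamma(D-\delta)/(\lambda V)$ and $B_1=0$, which is the rule of Section~\ref{sec:intro}.

\begin{theorem}[Uniform optimality]\label{thm:best}
Fix $\lambda>0$, $\gamma>0$ and $\delta\ge0$.
\begin{enumerate}
\item[(a)] \textbf{No bias.} For $m\ge3$, the two-bar rule is unbiased at price $\lambda$.
\item[(b)] \textbf{No rule accepts more.} Let $m\ge3$, and let $A^*$ be the acceptance probability
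  of the two-bar rule. Every paired rule with $m$ runs, fee $\gamma$ and margin $\delta$ that is
  unbiased at price $\lambda$ has $A(\mu,\nu)\le A^*(\mu,\nu)$ for all $\mu$ and $\nu$. If equality
  holds at one point, its $\alpha$ and $p$, as functions of $(D,V)$, are those of the two-bar rule
  almost everywhere.
\item[(c)] \textbf{Three runs are needed.} For $m\le2$, no paired rule with a margin is unbiased at
  price $\lambda$.
\end{enumerate}
\end{theorem}

\noindent So every operator with a real gain prefers the same rule, whatever its noise: it needs the
fewest attempts and pays the most per attempt. The rule is also the most lenient towards harmful
candidates. Their acceptance is limited by the margin and by~\eqref{eq:harm}, and on average they
pay for the damage.

\medskip\noindent\emph{Proof sketch.} In the coordinates $D$ and $Q=V+D^2$, a rule is unbiased
exactly when its acceptance and its pay are, up to known weights, the two partial derivatives of one
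function $\psi$. The condition $\alpha\le1$ gives one upper bound on $\psi$. The fee and the margin
give another. Every $A(\mu,\nu)$ is increasing in $\psi$, and the minimum of the two bounds is itself
a rule, the two-bar rule (Appendix~\ref{app:linear}).

\paragraph{Resisting splitting and merging costs no runs, to first order.} A smaller fee needs more
runs under any rule that keeps luck unprofitable at every noise level. The two-bar rule makes this
exchange at the best rate open to paired rules.

\begin{proposition}[Fee against runs]\label{prop:rate}
Fix a step with gain $\mu>0$ and noise $\nu$. Let $K=\frac12\log(1+\mu^2/\nu^2)$, let the fee with
$m$ runs be $\gamma_m=e^{-\kappa m}$ for some $\kappa\ge0$, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] If $\kappa<K$, the two-bar rule with $\delta=0$ accepts the step and pays $\lambda D$
  with probability tending to $1$.
\item[(b)] If $\kappa>K$, take any paired rules with these fees and with
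  $U(0,\sqrt{\mu^2+\nu^2})\le0$. For every $\varepsilon>0$, the probability that they pay the step
  more than $\varepsilon$ tends to $0$.
\end{enumerate}
\end{proposition}

\paragraph{With few runs the upper bar is high.} The simulation in~\cite{zl} uses $\lambda=31.47$,
$\gamma=61.78$ and noise $37.9$ on each side. Take these values, $\delta=0$, and $V$ at its mean.
Solving $B_m=1$ gives $D\approx488$, $89$, $57$ and $44$ for $m=3$, $5$, $7$ and $9$. For
comparison, their design has a margin of $30.9$ and uses six runs a side on an accepted candidate.
Three runs remove the bias, but at this fee a useful rule needs several more.

\section{Related work}\label{sec:related}

\paragraph{The exact theory leaves the curve free.} Paying differences of a fixed function comes
from market scoring rules~\cite{hanson} and their use in learning contests~\cite{af}. The setting,
the manipulations and the exact characterisation that we extend are those of Zanolini and
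Le~\cite{zl}. Their Proposition~3 shows that pay which is never negative must reward luck or reward
nobody, which is why we need $\gamma>0$. Their Proposition~4 gives sufficient fees for one rule with
a linear price.

\paragraph{Statistical contracts make luck unprofitable.} Tetenov~\cite{tetenov} ties the level of a
test to the cost of entering it. Bates et al.~\cite{bates} show that a contract deters useless
proposals exactly when its reward, divided by that cost, is an e-value; luck-proofness is this
condition. Ramdas~\cite{ramdas} builds such contracts for normal data of unknown variance and makes
them elicit the mean. One of his admissibility arguments lets the variance grow, as our proof of
Theorem~\ref{thm:curves}(b) does. Kessler~\cite{kessler} removes the reward for noise in A/B tests by
scoring with a posterior mean, which needs a correct prior. These works do not require rewards to
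add up along a chain of steps. That requirement is what determines the pay here.

\paragraph{The estimation tools are classical.} Chen et al.~\cite{chen} use Stein's
identity~\cite{stein81} to estimate a normal mean times the probability of selecting it, which is
the right side of~\eqref{eq:unbiased} for a linear price. They take the variance as known, put no
lower bound on the estimator, and smooth the threshold because of an obstruction due to
Stefanski~\cite{stefanski}. We choose the test, under a lower bound and an unknown variance. The
operator $T$ in Appendix~\ref{app:curves} is an integrated form of the chi-square identity of Efron
and Morris~\cite{em}. Lemma~\ref{lem:identity}, where acceptance determines pay, is in the spirit of
Myerson's payment identity~\cite{myerson}. The constant $K$ is half the Bahadur slope of the
$t$-test, and Proposition~\ref{prop:rate}(b) is the standard change of measure~\cite{bahadur}.

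\paragraph{An unknown variance has long limited fixed samples.} Dantzig~\cite{dantzig} showed that
no non-trivial fixed-sample test of a normal mean has power free of the variance. Polynomials
describe what can be estimated without bias over large nonparametric families~\cite{halmos}. Within
the normal family, however, functions such as $e^x$ do have unbiased estimators. In
Theorem~\ref{thm:curves}(b) the restriction comes from the lower bound on pay, and it holds although
the rule may choose the factor $A$ freely. We know of no earlier form of that statement or of
Theorem~\ref{thm:best}.

\section{Conclusion}\label{sec:conclusion}

\paragraph{The open problem: runs without a fixed limit.} Stein's two-stage test~\cite{stein45}
avoids Dantzig's obstruction by sampling more when the data are noisier. Rules of that kind are
outside Theorem~\ref{thm:curves}. We do not know the least expected number of runs with which they
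can pay a given curve.

\paragraph{Four limits.} First, the guarantees are in expectation, so a fixed pot can run out.
Second, the constructions need normal noise. If scores are unbounded below and the operator may
choose any noise law, no rule is unbiased at a positive price. Moving half of each run's mass far
down makes the gain as negative as one likes, keeps at least a fraction $2^{-m}$ of the acceptance
probability, and so breaks~\eqref{eq:harm}; this is the argument of~\cite{bs}. Third,
Theorem~\ref{thm:best} compares paired rules with a margin, and we do not identify a best rule
outside that class or for higher degrees. Fourth, a useless candidate breaks even, so the fee does
not fund the verifiers. By Theorem~\ref{thm:curves}(a), no resistant rule can charge it for their
work.

\appendix

\section{Proofs for Section~\ref{sec:curves}}\label{app:curves}

\paragraph{Three standard facts.}
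\begin{itemize}\setlength{\itemsep}{0pt}
\item[(F1)] If a statistic is integrable on an open set of natural parameters of an exponential
  family, its integral is analytic there. It extends holomorphically to complex parameters with real
  part in that set, and may be differentiated under the integral sign~\cite[\S2.7]{lr}.
\item[(F2)] A function whose two-sided Laplace transform converges absolutely and vanishes on a
  non-empty open set is zero almost everywhere~\cite[\S4.3]{lr}.
\item[(F3)] (Landau.) If the Laplace transform of a non-negative measure on $[0,\infty)$ has a
  finite abscissa of convergence $z_0$, it has no holomorphic extension to a neighbourhood of
  $z_0$~\cite[Ch.~II, \S5]{widder}.
\end{itemize}

\paragraph{Coordinates.} For one sample of $m$ independent $N(y,\tau^2)$ variables, let $D$ be its
mean, $Q$ the mean of its squares, and $V=Q-D^2$. Put
\[ \beta=\frac{m}{2\tau^2},\qquad k=\frac{m-3}{2},\qquad W=\exp(2\beta yD-\beta Q),\qquad
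   w=V^k\,\one\{V>0\}. \]
The sample has density $(\beta/\pi m)^{m/2}e^{-\beta y^2}\,W$ on $\R^m$. For $m\ge2$, $D$ and $V$
are independent, and $V$ has density proportional to $V^ke^{-\beta V}$. So $(D,Q)$ has density
$c\,wW$ on $\R^2$, for a constant $c=c(y,\beta)>0$.

\subsection{Resistant rules are unbiased}

\begin{proof}[Proof of Theorem~\ref{thm:curves}(a)]
An unbiased rule has $r(\theta,\theta')=\Phi(y)-\Phi(x)$. This adds up over consecutive steps, and
it is at most $0$ for $y\le x$ when $\Phi$ is non-decreasing.

Conversely, let the rule be resistant. By (F1) and $A>0$, $r$ is analytic on $\Theta^2$. The equation
$r(\theta_0,\theta_1)+r(\theta_1,\theta_2)=r(\theta_0,\theta_2)$ holds on a non-empty open subset of
the connected set $\Theta^3$, so it holds on all of it. Fix $\theta_0$ and put
$F=r(\theta_0,\cdot)$. Then $r(\theta,\theta')=F(\theta')-F(\theta)$. Luck-proofness gives
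$F(y,\tau)\le F(x,\sigma)$ whenever $y\le x$. Taking $y=x$ shows that $F$ does not depend on the
noise. So $F(x,\sigma)=\Phi(x)$, and $\Phi$ is non-decreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:campaign}]
Condition on the history before a submission, and on its type and owner. Its runs are fresh.
By~\eqref{eq:unbiased}, its net pay and the quantity $\one\{\text{accepted}\}(\Phi(y)-\Phi(x))$ have
the same conditional mean $U$. The negative part of each has conditional mean at most $\gamma$, so
both have expectations in $(-\infty,\infty]$. Sum over the operator's submissions.
\end{proof}

\subsection{Only polynomials are possible}

\begin{lemma}[Extension]\label{lem:extend}
Let a rule be unbiased for $\Phi$. Then $p$ is integrable for every pair of types in
$\R\times(0,\infty)$, the curve $\Phi$ extends to an analytic function on $\R$,
and~\eqref{eq:unbiased} holds for all these pairs.
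\end{lemma}

\begin{proof}
Fix $\theta_0=(x_0,\sigma_0)\in\Theta$. Let $R=\|X-x_0\one\|^2+\|Y-x_0\one\|^2$ and
\[ L(z)=\int_{\R^{2m}}(p+\gamma)\,e^{-zR}\,dX\,dY . \]
This is the Laplace transform of a non-negative measure. When both sides have type $(x_0,\sigma)$
with $\sigma\in J$, we have $U=0$. That says $L(z)=\gamma(\pi/z)^m$ at $z=1/(2\sigma^2)$, hence on an
open interval. The right side is holomorphic for $\operatorname{Re}z>0$, so by (F3) the abscissa of
$L$ is not positive. Thus $L(z)<\infty$ for all $z>0$.

Every normal density on $\R^{2m}$ is at most a multiple of $e^{-zR}$ for small $z>0$. So $p$ is
integrable for all types, and $U$ and $A$ are analytic on all pairs. Extend the curve by
$\Phi(y)=\Phi(x_0)+r(\theta_0,(y,\sigma_0))$. The two sides of~\eqref{eq:unbiased} are analytic and
agree on $\Theta^2$, so they agree everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curves}(b), only if]
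Apply Lemma~\ref{lem:extend}. Fix the current best at $\theta_0$ and normalise $\Phi(x_0)=0$.
Integrating out $X$ leaves functions $\bar\alpha(Y)\in[0,1]$ and $\bar p(Y)\ge-\gamma$. Their means
satisfy $U(y,\tau)=\Phi(y)A(y,\tau)$ for all $y\in\R$ and $\tau>0$.

\emph{Step 1: derivatives.} Let $f_{y,\tau}$ be the density of $Y$, and $z=(Y-y\one)/\tau$. Then
$\partial_y^jf_{y,\tau}$ is $\tau^{-j}f_{y,\tau}$ times a polynomial in $z$, and
$f_{y,\tau}/f_{y,2\tau}=2^me^{-3\|z\|^2/8}$. Hence
\begin{equation}\label{eq:deriv}
|\partial_y^jf_{y,\tau}|\le C_j\,\tau^{-j}f_{y,2\tau}.
\end{equation}
Fix $y$. There are arbitrarily large $\tau$ with $A(y,2\tau)\le2A(y,\tau)$, since otherwise
$A(y,2^n\tau)$ would exceed $1$ for large $n$. Consider only such $\tau$, and let $C$ denote
constants that do not depend on $\tau$. Integrate~\eqref{eq:deriv} against the non-negative functions
$\bar\alpha$ and $\bar p+\gamma$. For $j\ge1$ this gives, at $(y,\tau)$,
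\[ |\partial_y^jA|\le C\tau^{-j}A,\qquad
   |\partial_y^jU|\le C_j\tau^{-j}\big(U(y,2\tau)+\gamma\big)\le C_j\tau^{-j}\big(|\Phi(y)|+\gamma\big). \]
By the Leibniz rule,
$\Phi^{(j)}A=\partial_y^jU-\sum_{i<j}\binom ji\Phi^{(i)}\,\partial_y^{j-i}A$. Induction on $j$,
starting from $|\Phi(y)|A\le|\Phi(y)|$, yields
\begin{equation}\label{eq:key}
|\Phi^{(j)}(y)|\,A(y,\tau)\le C\tau^{-j}.
\end{equation}

\emph{Step 2: the degree is at most $m$.} By monotone convergence, as $\tau\to\infty$,
\[ (2\pi)^{m/2}\tau^mA(y,\tau)=\int\bar\alpha\,e^{-\|Y-y\one\|^2/(2\tau^2)}\,dY\ \longrightarrow\
   M:=\int\bar\alpha\,dY\in(0,\infty]. \]
So~\eqref{eq:key} with $j=m+1$ gives $\Phi^{(m+1)}(y)=0$. As $y$ was arbitrary, $\Phi$ is a
polynomial of degree at most $m$.

\emph{Step 3: the degree is not $m$.} Suppose it is. Then~\eqref{eq:key} with $j=m$ gives
$M<\infty$. Cancelling the normalising constant in $U=\Phi A$ leaves
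\[ \int\bar p\;e^{2\beta yD-\beta Q}\,dY=\Phi(y)\int\bar\alpha\;e^{2\beta yD-\beta Q}\,dY . \]
By (F1) both sides are entire in $y$. The function $\xi\mapsto\int\bar\alpha\,e^{i\xi D}dY$ is
continuous and equals $M>0$ at $0$. Fix a real $\xi\ne0$ where it does not vanish, put
$y=i\xi/(2\beta)$, and let $\beta\to0$. By dominated convergence the integral on the right has a
non-zero limit, so the right side has modulus of exact order $\beta^{-m}$. Since
$|\bar p|\le\bar p+2\gamma$, the left side has modulus at most
\[ \int(\bar p+2\gamma)\,e^{-\beta Q}\,dY\le(\pi m/\beta)^{m/2}\big(|\Phi(0)|+2\gamma\big). \]
This is a contradiction.
\end{proof}

\subsection{Every polynomial is possible}

\begin{proof}[Proof of Theorem~\ref{thm:curves}(b), if]
It is enough to find bounded functions $g_0\ge0$ and $g_\Phi$ of one sample, with $g_0$ not zero
almost everywhere, such that $\E[g_\Phi]=\Phi(y)\,\E[g_0]$ for all $(y,\tau)$. Indeed, for small
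$\varepsilon>0$,
\begin{equation}\label{eq:product}
\alpha=\varepsilon\,g_0(X)g_0(Y),\qquad
p=\varepsilon\big(g_0(X)g_\Phi(Y)-g_\Phi(X)g_0(Y)\big)
\end{equation}
then satisfy $\alpha\le1$, $p\ge-\gamma$ and~\eqref{eq:unbiased}. For $m=1$ the curve is constant,
and $g_0=1$ works. Let $m\ge2$ and $d=m-1$. By linearity it is enough to find bounded
$g_0,\dots,g_d$ with $\E[g_j]=y^j\,\E[g_0]$.

Let $\chi\ge0$ be smooth, not identically zero, and supported in $[2,3]$. For $Q>0$ define
\[ G(t,D,Q)=\int\chi(v)\,\big(Q-v(t^2+D^2)\big)_+^{\,d-1}\,dv , \]
where $u_+^0$ means $\one\{u>0\}$. Write $\rho=t^2+D^2$. Where $\rho>0$, $G$ is $\rho^{d-1}$ times a
smooth function of $Q/\rho$. Where $Q>3\rho$, it is a polynomial. So $G$ is smooth for $Q>0$. It
vanishes for $Q\le2\rho$, and $G(\ell t,\ell D,\ell^2Q)=\ell^{2d-2}G(t,D,Q)$ for $\ell>0$. Under this
scaling $\partial_D^j\partial_Q^{d-j}G$ has degree $2d-2-j-2(d-j)=j-2$. At $Q=1$ it is continuous
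with compact support in $(t,D)$. Therefore
\begin{equation}\label{eq:hom}
|\partial_D^j\partial_Q^{d-j}G|\le C\,Q^{(j-2)/2}.
\end{equation}

Let $\Psi(D,Q)=G(1,D,Q)$, extended by $0$ for $Q\le0$, and on $V>0$ let
\[ g_j=w^{-1}\,\big(-\tfrac12\partial_D\big)^j\,\partial_Q^{\,d-j}\,\Psi\qquad(0\le j\le d). \]
On the support of $\Psi$ we have $Q\ge2(1+D^2)$, so $Q\ge2$ and $Q/2\le V\le Q$. There $w$ is within
constant factors of $Q^{(m-3)/2}$. As $j-2\le m-3$, \eqref{eq:hom} shows that every $g_j$ is bounded.
Also
\[ g_0\,w=\frac{(d-1)!}{1+D^2}\;\chi\Big(\frac{Q}{1+D^2}\Big), \]
which is non-negative and not zero almost everywhere. The derivatives of $\Psi$ grow at most
polynomially, and $W$ decays exponentially in $Q$ on their support. So we may integrate by parts
without boundary terms. Since $\frac12\partial_DW=\beta yW$ and $-\partial_QW=\beta W$,
\[ \E[g_j]=c\iint\Psi\cdot\big(\tfrac12\partial_D\big)^j(-\partial_Q)^{d-j}W
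   =y^j\,c\,\beta^d\iint\Psi\,W=y^j\,\E[g_0].\qedhere \]
\end{proof}

\noindent These rules show that the degree bound is sharp, but they seldom accept. Part (c) uses a
different construction.

\begin{proof}[Proof of Theorem~\ref{thm:curves}(c)]
Let $\Phi$ have degree at most $d$, with $d\ge1$. Consider first one sample, in the coordinates
$(D,V)$, and let $s^2=\tau^2/m$. For smooth $g$ with compact support, Stein's identity reads
$y\,\E[g]=\E[(D-s^2\partial_D)g]$. Iterating it gives
\begin{equation}\label{eq:stein}
\Phi(y)\,\E[g]=\E[\Phi(D)g]+\sum_{i=1}^ds^{2i}\,\E[g^{[i]}],
\end{equation}
where the $g^{[i]}$ are smooth, are supported in the support of $g$, and do not depend on $y$, $s$
or $m$. For bounded $g$ define
\[ (Tg)(D,V)=\tfrac12V^{-k}\int_0^Vg(D,v)\,v^k\,dv . \]
The density of $V$ is proportional to $V^ke^{-V/(2s^2)}$, so Fubini's theorem gives
$\E[Tg]=s^2\,\E[g]$.

Suppose that $|g|\le\min\{1,(L/V)^n\}$ for some $L>0$ and $1\le n<k+1$. Integrating the first bound
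when $V\le L$ and the second when $V\ge L$ gives
\[ |Tg|\le\frac{L}{2(k+1-n)}\,\min\{1,(L/V)^{n-1}\}. \]
A bounded function with compact support satisfies the hypothesis with $n=d$, up to a constant. So
$\sup|T^ig^{[i]}|=O(m^{-i})$ for $1\le i\le d$, and $\E[T^ig^{[i]}]=s^{2i}\,\E[g^{[i]}]$ for large
$m$.

Now choose a smooth $\alpha(D_X,V_X,D_Y,V_Y)\in[0,1]$ that does not depend on $m$. Let its support be
compact and lie where $D_X,D_Y\in I$, $D_X<D_Y$ and $V_X,V_Y>0$. Let it equal $1$ on a neighbourhood
of the points $(x,\sigma^2,y,\tau^2)$ given by $\mathcal K$. Apply~\eqref{eq:stein} to $\alpha$ in
each sample with the other held fixed, replace each $s^{2i}$ by $T^i$, and subtract. We obtain a
payment
\[ p=\big(\Phi(D_Y)-\Phi(D_X)\big)\,\alpha+O(1/m) \]
that satisfies~\eqref{eq:unbiased}, where the error bound is uniform in the runs. The first term is
non-negative, so $p\ge-\gamma$ for large $m$. By Chebyshev's inequality the four statistics tend to
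$(x,\sigma^2,y,\tau^2)$ in probability, uniformly on $\mathcal K$. Hence $A\to1$ uniformly there.
\end{proof}

\subsection{The role of the hypotheses}

\begin{remark}[One known noise level]\label{rem:known}
Let $m=1$ and let every run have the same known standard deviation $\sigma$. Let $g_0$ be the
indicator of a bounded interval. Completing the square gives
$\E[e^{-Y-\sigma^2/2}g_0(Y+\sigma^2)]=e^{-y}\,\E[g_0(Y)]$, and the function on the left is bounded.
So~\eqref{eq:product} gives an unbiased rule for $\Phi(x)=1-e^{-x}$. Theorem~\ref{thm:curves}(b)
therefore needs some freedom in the noise.
\end{remark}

\begin{remark}[Other noise shapes]\label{rem:shape}
Let a run be $y+\tau\eta$, where every $\tau>0$ is possible and $\eta$ has a smooth positive density
$f$. Suppose that $|f^{(j)}(z+t)|\le C_jf(z/2)$ for all $z$, all $|t|\le1$ and all $j\ge0$. Logistic
and Student densities qualify. Then~\eqref{eq:deriv} holds and differentiation under the integral is
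valid, so Step~1 applies at every $y\in I$. By Fatou's lemma,
$\liminf_{\tau\to\infty}\tau^mA\ge f(0)^mM>0$. So the curve of an unbiased rule is again a
polynomial, of degree at most $m$.
\end{remark}

\begin{remark}[One try per piece]\label{rem:once}
Suppose each piece is tried once, and fix $\nu$. A paired rule that resists splitting and merging
then has $U(\mu_1+\mu_2)=U(\mu_1)+U(\mu_2)$ for small positive gains. By continuity
$U(\mu)=\lambda\mu$ there, for some $\lambda$. With $\beta=m/(2\nu^2)$, the function
$(U(\mu)+\gamma)e^{\beta\mu^2}$ is a two-sided Laplace transform of a non-negative measure. On an
interval it equals the entire function $(\lambda\mu+\gamma)e^{\beta\mu^2}$. By (F3), applied to each
half-line, it converges and equals that function for all real $\mu$. It is non-negative, so
$\lambda=0$.
\end{remark}

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

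We use the coordinates of Appendix~\ref{app:curves} for the sample $Z$, with $(\mu,\nu)$ in place of
$(y,\tau)$, and regard $\alpha$ and $p$ as functions of $(D,Q)$. Define
\[ \psi(D,Q)=\int_{-\infty}^Q(\alpha w)(D,q)\,dq,\qquad H(D,Q)=\int_{-\infty}^D(pw)(t,Q)\,dt . \]

\begin{lemma}[Acceptance determines pay]\label{lem:identity}
Take a paired rule with $m\ge2$ whose $p$ is integrable for all $(\mu,\nu)$. Then
\begin{equation}\label{eq:A}
A(\mu,\nu)=c\,\beta\iint\psi\,W ,
\end{equation}
and the rule is unbiased at price $\lambda$ if and only if $H=-\lambda\psi/2$ almost everywhere.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:A} follows from Tonelli's theorem and
$\int_q^\infty e^{-\beta Q}dQ=e^{-\beta q}/\beta$. For $\mu<0$ we have
$\int_t^\infty e^{2\beta\mu D}dD=-e^{2\beta\mu t}/(2\beta\mu)$. As $p$ is integrable, Fubini's
theorem gives $U=-2\beta\mu\,c\iint HW$, with absolute convergence. So for $\mu<0$,
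\[ U-\lambda\mu A=-\beta\mu\,c\iint(2H+\lambda\psi)\,W . \]
By analyticity, the rule is unbiased if and only if the left side vanishes for all $\mu<0$ and
$\nu>0$. By (F2), that happens if and only if $2H+\lambda\psi=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
For $m\ge2$, on the region $\Omega=\{D>\delta,\ Q>D^2\}$, let
\[ \psi_1=\frac{(Q-D^2)^{k+1}}{k+1},\qquad
   \psi_2=\frac{2\gamma}{\lambda}\int_\delta^D(Q-t^2)^k\,dt . \]
Let $\psi^*=\min\{\psi_1,\psi_2\}$ on $\Omega$, and $\psi^*=0$ elsewhere.

(a) Here $k\ge0$. Using $Q-t^2=V+D^2-t^2$, we have on $\Omega$
\[ \frac{\psi_2}{\psi_1}=B_m,\qquad \partial_Q\psi_1=w,\qquad \partial_Q\psi_2=B_{m-2}\,w,\qquad
   -\tfrac\lambda2\partial_D\psi_1=\lambda D\,w,\qquad -\tfrac\lambda2\partial_D\psi_2=-\gamma\,w . \]
Let $\alpha^*$ and $p^*$ belong to the two-bar rule. For fixed $D>\delta$, $B_m$ decreases strictly
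from $\infty$ to $0$ as $Q$ increases from $D^2$. So the set $\{B_m=1\}$ is null. Moreover
$\psi^*(D,\cdot)$ starts at $0$, equals $\psi_1$ while $B_m\ge1$, and equals $\psi_2$ afterwards. It
is continuous and piecewise smooth with derivative $\alpha^*w$. Hence the function $\psi$ of the
two-bar rule is $\psi^*$.

For fixed $Q>\delta^2$, both $\psi_1$ and $\psi_2$ are Lipschitz in $D$ on $[\delta,\sqrt Q]$. Their
minimum vanishes at both ends. So $\psi^*(\cdot,Q)$ is Lipschitz on $\R$, and
$-\frac\lambda2\partial_D\psi^*=p^*w$ almost everywhere. For $Q\le\delta^2$ both sides are zero.
Integrating in $D$ gives $H=-\lambda\psi^*/2$ almost everywhere. Since $|p^*|\le\gamma+\lambda|D|$
is integrable, Lemma~\ref{lem:identity} shows that the rule is unbiased.

(b) Take any paired rule with $m\ge2$, fee $\gamma$ and margin $\delta$ that is unbiased at price
$\lambda$. By Lemmas~\ref{lem:extend} and~\ref{lem:identity}, $H=-\lambda\psi/2$ almost everywhere.
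The margin gives $\psi=0$ for $D<\delta$, and $\psi=0$ for $Q\le D^2$ by definition. On $\Omega$,
$\alpha\le1$ gives $\psi\le\psi_1$. For almost every $Q$, the function $H(\cdot,Q)$ is continuous and
vanishes at almost every $D<\delta$, so $H(\delta,Q)=0$. Then $p\ge-\gamma$ gives, almost everywhere
on $\Omega$,
\begin{equation}\label{eq:psi2}
\psi(D,Q)=-\frac2\lambda\int_\delta^D(pw)(t,Q)\,dt\le\psi_2(D,Q).
\end{equation}
So $\psi\le\psi^*$ almost everywhere. For $m\ge3$, \eqref{eq:A} now gives $A\le A^*$ at every
$(\mu,\nu)$. Since $W>0$, equality at one point forces $\psi=\psi^*$, and so $H=-\lambda\psi^*/2$,
almost everywhere. Differentiating in $Q$ and in $D$ gives $\alpha=\alpha^*$ and $p=p^*$ almost
everywhere.

(c) The case $m=1$ follows from Theorem~\ref{thm:curves}(b). For $m=2$ we have $k=-\frac12$, so
$\psi_2(D,Q)\to0$ as $Q\to\infty$. But $\psi$ is non-negative and non-decreasing in $Q$.
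By~\eqref{eq:psi2} it vanishes almost everywhere. Then $A=0$, which Definition~\ref{def:rule}
excludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
(a) Choose $\eta\in(0,\mu)$ and $b$ with $e^{2\kappa}<b<1+(\mu^2-\eta^2)/\nu^2$. We have $D\to\mu$
and $V\to\nu^2$ in probability. So with probability tending to $1$, $D>\eta$, $V\le2\nu^2$ and
$1+(D^2-\eta^2)/V\ge b$. Keeping only $t\in[0,\eta]$ in the integral then gives
\[ B_m\ge\frac{(m-1)\,\eta}{2\lambda\nu^2}\;e^{-\kappa m}\,b^{(m-3)/2}\ \longrightarrow\ \infty . \]

(b) Let $P$ be the law of the differences and of the rule's coins for the given step. Let $P_0$ be
their law when the differences are $N(0,\mu^2+\nu^2)$. Let $S$ be the event that the net pay exceeds
$\varepsilon$. Under $P_0$, the net pay plus $\gamma_m$ is non-negative with mean at most $\gamma_m$,
so $P_0(S)\le\gamma_m/\varepsilon$. The Kullback--Leibler divergence of $N(\mu,\nu^2)$ from
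$N(0,\mu^2+\nu^2)$ is $K$. So $\frac1m\log\frac{dP}{dP_0}\to K$ in $P$-probability. For
$K<\kappa'<\kappa$,
\[ P(S)\le P\Big(\log\frac{dP}{dP_0}>\kappa'm\Big)+\frac{e^{\kappa'm}\,\gamma_m}{\varepsilon}
   \ \longrightarrow\ 0 .\qedhere \]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{af} J.~Abernethy and R.~M. Frongillo. A collaborative mechanism for crowdsourcing
prediction problems. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem{bahadur} R.~R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.

\bibitem{bs} R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in
nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122, 1956.

\bibitem{bates} S.~Bates, M.~I. Jordan, M.~Sklar, and J.~A. Soloff. Principal-agent hypothesis
testing. arXiv:2205.06812, 2022.

\bibitem{chen} J.~Chen, L.~Lei, T.~Sudijono, L.~Sun, and T.~Xie. Compound selection decisions: An
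almost SURE approach. arXiv:2511.11862, 2025.

\bibitem{dantzig} G.~B. Dantzig. On the non-existence of tests of ``Student's'' hypothesis having
power functions independent of $\sigma$. \emph{Annals of Mathematical Statistics}, 11:186--192, 1940.

\bibitem{em} B.~Efron and C.~Morris. Families of minimax estimators of the mean of a multivariate
normal distribution. \emph{Annals of Statistics}, 4:11--21, 1976.

\bibitem{halmos} P.~R. Halmos. The theory of unbiased estimation. \emph{Annals of Mathematical
Statistics}, 17:34--43, 1946.

\bibitem{hanson} R.~Hanson. Combinatorial information market design. \emph{Information Systems
Frontiers}, 5:107--119, 2003.

\bibitem{kessler} R.~Kessler. Rewarding noise: Incentives in decentralized A/B testing.
arXiv:2610.19512, 2026.

\bibitem{lr} E.~L. Lehmann and J.~P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third
edition, 2005.

\bibitem{myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research},
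6:58--73, 1981.

\bibitem{ramdas} A.~Ramdas. Truthful and admissible principal--agent testing with nuisance
parameters. arXiv:2610.41283, 2026.

\bibitem{stefanski} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean
with application to measurement error models. \emph{Communications in Statistics: Theory and
Methods}, 18:4335--4358, 1989.

\bibitem{stein45} C.~Stein. A two-sample test for a linear hypothesis whose power is independent of
the variance. \emph{Annals of Mathematical Statistics}, 16:243--258, 1945.

\bibitem{stein81} C.~Stein. Estimation of the mean of a multivariate normal distribution.
\emph{Annals of Statistics}, 9:1135--1151, 1981.

\bibitem{tetenov} A.~Tetenov. An economic theory of statistical testing. CeMMAP working paper, 2016.

\bibitem{widder} D.~V. Widder. \emph{The Laplace Transform}. Princeton University Press, 1941.

\bibitem{zl} L.~Zanolini and D.~V. Le. Who moved the frontier? Paying open frontier challenges with
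free identities. arXiv:2611.14974, 2026.

\end{thebibliography}
\end{document}
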